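# The Lifetime of a Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Litman and Guo bound the drift of gradient training along a noise channel by $O(T/\sqrt n)$, assuming that the run is stable under replacement of examples. We determine, up to logarithmic factors, how long this law survives without the assumption. Take $n$ random labels and a network with $d\gtrsim n$ parameters. With two bounded derivatives, the labels can be memorized in time $\Theta(\log n)$, even if the population gradient vanishes everywhere. With three, the law holds on such a channel until time $\sqrt{n/\log d}$, and no finite number of further derivatives delays memorization beyond that time. Under squared or logistic loss, with three or four bounded derivatives, the lifetime is $\min\{n^{1/3},\sqrt{n/\log d}\}$. The positive results come from a general stability theorem for nonconvex gradient flow. It assumes a curvature bound on the population risk only, and it depends on the dimension only through $\log d$.

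## 1 Introduction

Given enough time, an overparameterized network fits random labels (Zhang et al., 2017), so a theory of generalization has to say how long noise stays unfitted. Litman and Guo (2026, Theorem 4.1) give a rate. On a *noise channel*, where the population gradient vanishes, the empirical gradient has size $O(1/\sqrt n)$ and test predictions drift by $O(T/\sqrt n)$ in time $T$. This suggests that noise is harmless until $T\approx\sqrt n$. Their theorem assumes, however, that the run is stable under replacement of two examples. For nonconvex losses the standard stability estimate is $e^{O(T)}/n$, which says nothing after time $O(\log n)$.

We locate the true time between $\log n$ and $\sqrt n$. It depends on the smoothness of the network and on the loss, as Table 1 shows. Litman and Guo work with $C^2$ networks, and at that regularity the exponential estimate is attained on a noise channel. A third bounded derivative makes stability provable for a polynomially long time. Under squared loss that time is $n^{1/3}$, because the loss released by fitting a little noise can push the network into a region of negative curvature.

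The positive results use stability and concentration in turn. The empirical Hessian concentrates at a stable point, and a concentrated Hessian keeps the flow stable. We close this loop in $O(\log n)$ rounds, each of which treats the whole trajectory. The matching examples record the sample in a tiny parameter vector and then amplify it.

| Bounded derivatives | Hinge loss | Squared or logistic loss |
|---|---|---|
| $k=2$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $k=3,4$ | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/3})$ |
| $k\ge5$ | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta\big(n^{(k-2)/(2k-2)}\big)^\dagger$ |

**Table 1: Shortest time in which gradient flow can memorize noise**, for $Cn\le d\le\mathrm{poly}(n)$. Tildes hide powers of $\log n$. The lower bound in the entry marked $\dagger$ uses an extra hypothesis at initialization (Proposition 5.2). Without it we prove only $\tilde\Omega(n^{1/3})$ there.

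## 2 Related Work

**Stability of nonconvex training.** Hardt et al. (2016) prove $O(T/n)$ stability when every loss is smooth and convex. Without convexity their bound is exponential in the sum of the step sizes. Later work replaces the smoothness constant in the exponent by data-dependent curvature (Kuzborskij and Lampert, 2018), or by the most negative eigenvalue of the empirical Hessian, which is small for suitably scaled wide networks (Richards and Rabbat, 2021; Richards and Kuzborskij, 2021). Uniform convergence transfers curvature from the population to the sample when $n\gtrsim d\log d$ (Mei et al., 2018). Theorem 4.1 makes this transfer along the trajectory when $d\gg n$. To our knowledge, no earlier bound under its hypotheses extends past logarithmic time in that regime.

**Concentration for stable algorithms.** Our concentration lemma adapts the dyadic decomposition of Bousquet et al. (2020) and the second-moment cancellation of Feldman and Vondrák (2018). Vector-valued versions appear in Fan and Lei (2024), and weaker notions of stability in Kutin and Niyogi (2002) and Yuan and Li (2023). These works deduce generalization from stability. We apply the inequality to Hessians in order to prove stability itself.

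**Overfitting constructions and label noise.** Nearly orthogonal codes (Feldman, 2016) and trajectories that record and then decode the sample (Schliserman et al., 2024; Livni, 2024) are established tools for nonsmooth convex losses, and we borrow both. Our examples must also be smooth and must start at a minimizer of the population risk, so all their motion is paid for by fitting noise. Boncoraglio and Zdeborová (2026) study early stopping under label noise for a fixed kernel. Amir (2026) extends the signal-channel theory to general evaluation laws and to grokking.

## 3 Noise Channels and Their Lifetime

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $S^i$ be $S$ with $z_i$ replaced by an independent copy. For a loss $\ell(w,z)$ with $w\in\mathbb R^d$, write $L_S$ for the empirical risk, $L$ for the population risk, and $E_S=L_S-L$. We study the gradient flow
$$\dot w_S=-\nabla L_S(w_S),\qquad w_S(0)=0.$$
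This is the small-step limit of minibatch SGD, in which the diffusion term of Litman and Guo vanishes and only the drift remains. Vectors carry the Euclidean norm, and derivatives carry the operator norm of multilinear forms.

For pure noise, take $z=(x,y)$ with $y$ uniform on $\{\pm1\}$ and independent of $x$. Let $\mathcal N_k(d)$ be the class of networks $F(w,x)\in[-1,1]$ that are $C^k$ in $w$ and satisfy
$$F(0,x)=0,\qquad \|D_w^jF(w,x)\|\le1\quad(1\le j\le k)$$
for all $w$ and $x$. Up to additive constants, the hinge, squared and logistic losses are
$$\ell(w,z)=\psi(F(w,x))-yF(w,x),\qquad \psi(u)=0,\quad \tfrac12u^2,\quad \log\cosh u .$$
In each case $\psi$ is even, $\psi(0)=0$, $0\le\psi''\le1$ and $|\psi'''|\le1$. We call the last two losses *curved*; they have $\psi''\ge1/3$ on $[-1,1]$.

The population risk is $L=\mathbb E\,\psi(F)$, so training starts at a global minimizer. Under hinge loss $L\equiv0$, and the whole parameter space is a noise channel.

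**Definition 3.1 (Lifetime).** The lifetime $T_k(n,d)$ is the infimum of the times $T$ for which some input law and some $F\in\mathcal N_k(d)$ give
$$\mathbb P\Big(\sup_{t\le T}\,\big[L(w_S(t))-L_S(w_S(t))\big]\ge\tfrac14\Big)\ge\tfrac12 .$$

Set
$$H_-=\sqrt{\frac{n}{\log n\,(\log^2n+\log d)}},\qquad H_+=\sqrt{\frac{n}{\log(d/n)}}\;\log n .$$
For $d\ge3n$, both equal $\sqrt{n/\log d}$ up to powers of $\log n$.

**Theorem 3.2 (Lifetime of a noise channel).** Fix $k\ge2$. There are constants $c,C>0$ such that the following hold for all large $n$ and all $Cn\le d\le2^n$.

1. If $k=2$, then $c\log n\le T_k\le C\log n$ for all three losses.
2. If $k\ge3$ and the loss is the hinge loss, then $cH_-\le T_k\le CH_+$.
3. If $k\in\{3,4\}$ and the loss is curved, then
$$c\min\{n^{1/3}/\log n,\ H_-\}\le T_k\le C\min\{n^{1/3}\log n,\ H_+\}.$$
The lower bound holds for every $k\ge3$.

The proof is in Appendix D and combines the next two sections. For comparison, take a frozen kernel $K$ with $K_{ii}\le1$ under squared loss. Its expected correlation with the labels at time $t$ is $\frac1n\operatorname{tr}(I-e^{-tK/n})\le t/n$, so it needs time of order $n$ to fit noise.

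## 4 Stability from Population Curvature

The next theorem allows any data law and any smooth loss. Let $\bar w(t)$ be the gradient flow of $L$ started at $0$.

**Theorem 4.1 (Stability from population curvature).** Let $B\ge1$. Suppose that $\ell(\cdot,z)$ is $C^3$, that $\|D_w^j\ell\|\le B$ for $j=1,2,3$, and that $|\ell-L|\le B$. There are $c,C,n_0$ depending only on $B$ with the following property. Let $n\ge n_0$ and $\xi=C(\log n)^{3/2}/\sqrt n$. Assume $1\le T\le cH_-$ and
$$\nabla^2L(w)\succeq-\frac1T\,I\qquad\text{whenever}\qquad L(w)\le L(0)+\frac{T\xi^2}{4}.\tag{1}$$
Then with probability at least $1-e^{-\log^2n}$, for all $t\le T$ and $i\le n$,
$$|w_S(t)-w_{S^i}(t)|\le\frac{CT}{n},\qquad |E_S(w_S(t))|\le\xi .\tag{2}$$
Moreover, for each $t\le T$,
$$\mathbb E\,|\nabla E_S(w_S(t))|^2\le\frac Cn,\qquad \mathbb E\,|w_S(t)-\bar w(t)|^2\le\frac{Ct^2}{n}.\tag{3}$$

Condition (1) is automatic when $L$ is convex. Gradient flow then has the $O(T/n)$ stability of the convex theory, even if no individual loss is convex.

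*Sketch.* Each passage from stability to concentration multiplies the failure probability by a power of $n$, so we cannot afford one passage per unit of time. We instead run the population flow repeatedly, forcing each run with the sampling error evaluated along the previous run. Every run is stable, and the runs converge geometrically. After $O(\log n)$ of them we are within $n^{-4}$ of the true flow. The full proof is in Appendix B.

**Corollary 4.2 (Drift law without a stability hypothesis).** Let $F\in\mathcal N_3(d)$, let the labels be pure noise, and let $n$ be large. Suppose $1\le T\le cH_-$, and for a curved loss suppose also $T\le cn^{1/3}/\log n$. Then (2) and (3) hold with $\bar w\equiv0$. In particular, for every test input $x$ and every $t\le T$,
$$\mathbb E\,F(w_S(t),x)^2\le Ct^2/n .$$

This is the drift rate of Litman and Guo, with no logarithmic loss in the rate.

## 5 Memorization: Seed, Amplifier, and Readout

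We now show that the third derivative, the dependence on $\log d$, and the curvature condition are each needed. Set
$$\tau_k=\max\{n^{1/3},\ n^{(k-2)/(2k-2)}\},$$
so that $\tau_3=\tau_4=n^{1/3}$.

**Theorem 5.1 (Fast memorization).** Fix $k\ge2$, let $n$ be large, and let $Cn\le d\le2^n$, where $C=C(k)$. Consider the following cases.

- **(a)** $k=2$, any of the three losses, and $T=C\log n$.
- **(b)** Hinge loss with $k\ge3$, or a curved loss with $k\in\{3,4\}$, and $T=CH_+$.
- **(c)** A curved loss, $k\ge3$, and $T=C\tau_k\log n$.

In each case there are an input law and a $C^\infty$ network in $\mathcal N_k(d)$, quadratic near $w=0$, with the following property. With probability at least $0.9$, there is a time $t\le T$ at which

- the generalization gap $L-L_S$ is at least $1/4$;
- $y_iF(w_S(t),x_i)\ge0.49$ for at least $85\%$ of the training examples;
- $|F(w_S(t),x)|\ge0.49$ on a set of test inputs of probability $0.9$.

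In case (c), for every $k\ge3$, we also have $|w_S(t)-w_{S^1}(t)|\ge\frac12n^{-1/6}$ at some $t\le Cn^{1/3}\log n$, with probability at least $1/5$.

*Sketch.* The initial gradient reveals the majority label of every input. The network uses it to plant a seed $v=s\,c_\sigma$ of size $s=n^{-O(1)}$, where the unit vector $c_\sigma$ encodes those labels. A readout of size $s^k$ writes the labels to the output. For $k=2$ the readout alone makes $s$ grow exponentially. In case (b), a quadratic term amplifies $s$ at rate about $\sqrt{\log d/n}$.

In case (c), a force of size $n^{-1/2}$ coming from the noise pushes on an auxiliary vector $f$, and one input has output $|f|^2-s^2$. The curved loss resists with a force of order $|f|^3$, and the two balance at $|f|\approx n^{-1/6}$. At that point $s$ grows at rate $|f|^2\approx n^{-1/3}$. The full proof is in Appendix C.

Under a curved loss, stability can therefore end at time $\tilde O(n^{1/3})$ for every finite $k$. For $k\ge5$ our example takes longer than that to memorize. The extra time is necessary under a hypothesis that the example satisfies.

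**Proposition 5.2 (Higher smoothness).** Let $k\ge5$ and $d\ge2$. Restrict Definition 3.1 to networks whose tensors $D_w^jF(0,x)$, $3\le j<k$, have Frobenius norm at most $1$. For large $n$ the lifetime is then at least $c_k\,(n/\log d)^{(k-2)/(2k-2)}$.

## 6 Conclusion

With two bounded derivatives, the stability hypothesis behind the $T/\sqrt n$ law cannot be removed beyond logarithmic time. With three it can be removed, until time $\sqrt{n/\log d}$ when the population risk is flat, and until the smaller of that time and $n^{1/3}$ under squared or logistic loss. With three or four derivatives, memorization is possible a polylogarithmic factor later.

Our examples are worst-case smooth parametrizations, and particular architectures may be slower. We have not determined the logarithmic factors, treated finite step sizes, or removed the Frobenius hypothesis from Proposition 5.2.

## Appendix A: Summary of Assumptions

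| Assumption | Where used | Role |
|---|---|---|
| Independent examples | Throughout | Martingale decompositions |
| Bounded third derivative | Theorem 4.1 | Makes the Hessian stable; needed by Theorem 5.1(a) |
| $T\le cH_-$ | Theorem 4.1 | Keeps the sampling error of the Hessian below $1/T$; sharp up to logarithms by Theorem 5.1(b) |
| Curvature condition (1) | Theorem 4.1 | Controls the forced population flow; sharp up to logarithms by Theorem 5.1(c) |
| Pure-noise labels and $F(0,\cdot)=0$ | Sections 3 and 5, Corollary 4.2 | Starts the run at a population minimizer |
| Frobenius bounds at $w=0$ | Proposition 5.2 only | Concentration of higher Taylor coefficients |

In all proofs, $n$ is large in terms of $B$ or $k$.

## Appendix B: Stability from Population Curvature: Proofs

### B.1 Concentration at a Stable Point

**Intuition.** If no single example has much influence on a point, an empirical average at that point behaves almost as it would at a fixed point. We need this for matrices, and we must allow stability to fail on a rare event.

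Call $W=W(S)\in\mathbb R^d$ *$(\delta,\pi)$-stable* if $\mathbb P(|W(S)-W(S^i)|>\delta)\le\pi$ for every $i$. We consider random variables in a Euclidean space, where we set $\mathfrak d=1$, or in the symmetric $d\times d$ matrices, where we set $\mathfrak d=d$. In both cases, martingale differences $D_1,\dots,D_m$ of norm at most $a$ satisfy
$$\mathbb P\Big(\Big\|\sum_jD_j\Big\|>a\sqrt{8mq}\Big)\le2\mathfrak d\,e^{-q}\qquad(q>0).\tag{4}$$
See Pinelis (1994, Theorem 3.5) and Tropp (2012, Theorem 7.1).

**Lemma B.1.** Suppose $\|h\|\le1$, $h(\cdot,z)$ is $1$-Lipschitz, and $\mathbb E_z h(w,z)=0$ for every $w$. Put $M=\frac1n\sum_ih(W,z_i)$ and $J=\lceil\log_2n\rceil$.

(a) If $W$ is $(\delta,\pi)$-stable with $\delta\le1$, and $1\le q\le n$, then
$$\mathbb P\big(\|M\|>7\sqrt{q/n}+73Jq\delta\big)\le38n^4(\mathfrak d e^{-q}+\pi).$$

(b) In the Euclidean case, if $\mathbb E|W(S)-W(S^i)|^2\le\epsilon^2$ for all $i$, then $(\mathbb E|M|^2)^{1/2}\le n^{-1/2}+2\epsilon$.

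*Proof.* Let $g_i=\mathbb E[h(W(S^i),z_i)\mid S]$. Then $\|g_i\|\le1$, and integrating $g_i$ over $z_i$ gives zero.

(a) Define the excess $\mathcal X_a(Y)=\mathbb E(\|Y\|-a)_+$. It does not increase under conditional expectation, and $\mathcal X_{a+b}(Y+Y')\le\mathcal X_a(Y)+\mathcal X_b(Y')$.

Given any martingale differences $D_1,\dots,D_m$, split each into its radial truncation at norm $a$ and a remainder, and recenter both parts conditionally. The recentered truncations have norm at most $2a$, so (4) gives
$$\mathcal X_{6a\sqrt{mq}}\Big(\sum_jD_j\Big)\le4am\,\mathfrak d e^{-q}+2\sum_j\mathcal X_a(D_j).\tag{5}$$

Write $\eta=\mathfrak d e^{-q}+\pi$. For $0\le l\le J$, partition $\{1,\dots,n\}$ into consecutive blocks of length $2^l$, the last possibly shorter. Let $I_l(i)$ be the block containing $i$, and set
$$g_i^l=\mathbb E\big[g_i\mid z_i,\ (z_j)_{j\notin I_l(i)}\big].$$
Thus $g_i^0=g_i$ and $g_i^J=\mathbb E[g_i\mid z_i]$.

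Fix $l<J$. Revealing the examples in $I_{l+1}(i)\setminus I_l(i)$ one at a time writes $g_i^l-g_i^{l+1}$ as a sum of at most $2^l$ martingale differences. The difference for $z_j$ is a conditional expectation of
$$h(W(S^i),z_i)-h(W(S^{ij}),z_i),\tag{6}$$
where $S^{ij}$ has both examples replaced. It therefore has $\mathcal X_\delta\le2\pi$. With $a_l=6\delta\sqrt{2^lq}\le6n$, inequality (5) yields
$$\mathcal X_{a_l}(g_i^l-g_i^{l+1})\le4n\eta .$$

Now fix a block $I$ at level $l$. Given the examples outside $I$, the variables $g_i^l-g_i^{l+1}$ for $i\in I$ are independent and centered. A second use of (5) gives
$$\mathcal X_{36\cdot2^lq\delta}\Big(\sum_{i\in I}(g_i^l-g_i^{l+1})\Big)\le32n^2\eta .$$
There are at most $\min\{n,2n/2^l\}$ blocks at level $l$. Summing over blocks and levels gives
$$\mathcal X_{72Jnq\delta}\Big(\sum_i(g_i-g_i^J)\Big)\le32n^4\eta .$$

The $g_i^J$ are independent, centered and bounded by $1$, so $\mathcal X_{6\sqrt{nq}}(\sum_ig_i^J)\le4n\eta$. Also $\mathcal X_\delta(h(W,z_i)-g_i)\le2\pi$ for each $i$. Hence the excess of $nM$ over $6\sqrt{nq}+73Jnq\delta$ is at most $38n^4\eta$. Markov's inequality at level $1$ proves (a).

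(b) Let $\mathbb E_j$ denote integration over $z_j$. Since $\mathbb E_ig_i=0$, for $i\ne j$ we have
$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-\mathbb E_jg_i,\ g_j-\mathbb E_ig_j\rangle\le\epsilon^2,$$
because each factor is a conditional expectation of a difference of the form (6). Thus $\mathbb E|\sum_ig_i|^2\le n+n^2\epsilon^2$. Finally, $\mathbb E|h(W,z_i)-g_i|^2\le\epsilon^2$, and the triangle inequality in $L^2$ finishes the proof. ∎

### B.2 The Forced Population Flow

**Intuition.** A weak force can raise the population risk only slowly. The forced flow therefore stays in the region where (1) applies.

For a continuous $p:[0,T]\to\mathbb R^d$ with $|p|\le\xi$, let $\Gamma p$ be the solution of $\dot w=-\nabla L(w)-p$ with $w(0)=0$.

**Lemma B.2.** Under (1), any two such forces satisfy $|\Gamma p(t)-\Gamma p'(t)|\le e\int_0^t|p-p'|$ for all $t\le T$.

*Proof.* For $s\in[0,1]$, let $w_s=\Gamma((1-s)p+sp')$. Then
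$$\tfrac d{dt}L(w_s)\le-|\nabla L|^2+\xi|\nabla L|\le\xi^2/4,$$
so (1) applies along $w_s$. The derivative $v=\partial_sw_s$ solves $\dot v=-\nabla^2L(w_s)v-(p'-p)$ with $v(0)=0$. Grönwall's inequality gives $|v(t)|\le e^{t/T}\int_0^t|p-p'|$. Now integrate over $s$. ∎

### B.3 Proof of Theorem 4.1

Let $\Pi$ be the projection onto the ball of radius $\xi$; it is $1$-Lipschitz. Define paths on $[0,T]$ by
$$w^0=\bar w,\qquad w^{j+1}=\Gamma\big(\Pi\nabla E_S(w^j(\cdot))\big).$$
Put $\Lambda=\log n$ and
$$q_0=60\Lambda^2,\qquad q_1=q_0+\log d,\qquad \delta=\frac{12BT}{n},\qquad \gamma=C_1\Big(\sqrt{\frac{q_1}{n}}+\Lambda q_1\delta\Big),$$
where $C_1=C_1(B)$ is large. Since $1\le T\le cH_-$, a small enough $c$ ensures $q_1\le n$, $\delta\le1$, and
$$eT(\gamma+B\delta)\le\tfrac14 .\tag{7}$$

**Step 1: concentration along stable paths.** Suppose $w^j(t)$ and $w^{j'}(t)$ are $(\delta,\pi)$-stable for every $t$. Each point $W=(1-s)w^j(t)+sw^{j'}(t)$ with $s\in[0,1]$ is then $(\delta,2\pi)$-stable. We claim that, outside an event of probability $n^9(e^{-q_0}+\pi)$, all these points satisfy
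$$|E_S(W)|\le\xi/2,\qquad|\nabla E_S(W)|\le\xi/2,\qquad\|\nabla^2E_S(W)\|\le\gamma .\tag{8}$$

Apply Lemma B.1(a) to $h=D_w^m(\ell-L)/(2B)$, with $q=q_0$ for $m=0,1$ and $q=q_1$ for $m=2$. For the first two bounds, note that $T\le\sqrt n/\Lambda^{3/2}$ gives $\sqrt{q_0/n}+Jq_0\delta=O(\Lambda^{3/2}/\sqrt n)$.

Take a union bound over a grid of mesh $n^{-2}$ in $(s,t)$, which has $O(n^{4.5})$ points. The paths have speed at most $B+\xi\le2B$, so each $W$ is within $1/n$ of a grid value. The resulting error $2B/n$ is absorbed in the constants. This proves the claim.

**Step 2: every iterate is stable.** Write $\|\cdot\|_\infty$ for the supremum over $[0,T]$, and let
$$\pi_j=\max_i\mathbb P\big(\|w^j(S)-w^j(S^i)\|_\infty>\delta\big).$$
Then $\pi_0=0$. Suppose that (8) holds along $w=w^j(S)$ and that $w'=w^j(S^i)$ is within $\delta$ of $w$. Since $\|D^3E_S\|\le2B$, Taylor's formula gives
$$|\nabla E_S(w)-\nabla E_{S^i}(w')|\le\gamma\delta+B\delta^2+2B/n .$$
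By Lemma B.2 and (7), the next iterates differ by at most $\delta/4+2eBT/n\le\delta$. Therefore
$$\pi_{j+1}\le\pi_j+n^9(e^{-q_0}+\pi_j),\qquad\text{and so}\qquad\pi_j\le n^{10j}e^{-q_0}.$$
Let $R=3\lceil\log_2n\rceil$. Since $R+1\le5\Lambda$, we have $\pi_j\le e^{-10\Lambda^2}$ for all $j\le R+1$.

**Step 3: the iterates converge.** By Step 1, there is an event $\mathcal G$ of probability at least $1-e^{-5\Lambda^2}$ on which (8) holds on every segment $[w^j(t),w^{j+1}(t)]$ with $j\le R$ and $t\le T$. On $\mathcal G$, Lemma B.2 and (7) give, for $j\le R$,
$$\|w^{j+2}-w^{j+1}\|_\infty\le eT\gamma\,\|w^{j+1}-w^j\|_\infty\le\tfrac14\|w^{j+1}-w^j\|_\infty .$$
Also $\|w^1-w^0\|_\infty\le eT\xi\le n$. Hence $\|w^{R+1}-w^R\|_\infty\le n^{-5}$.

**Step 4: the true flow follows them.** Let $\hat w$ solve $\dot w=-\nabla L(w)-\Pi\nabla E_S(w)$ from $0$, and work on $\mathcal G$. Suppose $|\hat w-w^R|$ first reaches $n^{-4}$ at a time $t\le T$. Taylor's formula at $w^R$ and Lemma B.2 give
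$$|\hat w(t)-w^{R+1}(t)|\le eT(\gamma+Bn^{-4})\,n^{-4}\le n^{-4}/4,$$
which contradicts Step 3. Thus $\|\hat w-w^R\|_\infty\le n^{-4}$.

By (8), $|E_S(\hat w)|\le\xi$ and $|\nabla E_S(\hat w)|\le\xi$ throughout $[0,T]$. The projection $\Pi$ never acts, so $\hat w=w_S$. Apply this to $S$ and to every $S^i$, and use the bound on $\pi_R$. A union bound proves (2), with stability bound $\delta+2n^{-4}$.

**Step 5: second moments.** Every gradient flow here has speed at most $B$, so (2) implies
$$\mathbb E|w_S(t)-w_{S^i}(t)|^2=O(T^2/n^2)=O(1/n).$$
Lemma B.1(b) gives the first bound in (3). On $\mathcal G$, Lemma B.2 gives $|w_S(t)-\bar w(t)|\le e\int_0^t|\nabla E_S(w_S)|$. Off $\mathcal G$ the distance is at most $2Bt$. Minkowski's inequality gives the second bound. ∎

### B.4 Proof of Corollary 4.2

By the chain rule, Theorem 4.1 applies with $B=6$. We have $L(0)=0$ and $\nabla L(0)=0$, so $\bar w\equiv0$. Under hinge loss, (1) is trivial.

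For a curved loss we have $\psi'^2\le2\psi$, and so
$$\nabla^2L=\mathbb E\big[\psi''(F)\nabla F\nabla F^\top+\psi'(F)\nabla^2F\big]\succeq-\sqrt{2L}\;I .$$
Thus (1) holds whenever $T^{3/2}\xi\le1$, which follows from $T\le cn^{1/3}/\log n$. The last claim follows from $|F(w,x)|\le|w|$. ∎

## Appendix C: Fast Memorization: Proofs

**Intuition.** The three networks share a seed and a readout and differ only in the amplifier. After a very short initial phase, the code vector moves along a single ray, and we need only track its length.

Constants in this appendix depend only on $k$.

### C.1 The Network

**Inputs.** Let $X=X_0\sqcup X_1$. The set $X_0$ has $100n$ equally likely points of total mass $0.9$. The set $X_1$ has mass $0.1$ and at most $n+1$ points; it is specified below.

Let $\nu(x)=\sum_{i:x_i=x}y_i$. Call an example a *singleton* if its input occurs once in $S$. The expected number of singletons in $X_0$ is at least $0.89n$. By the bounded differences inequality, with probability $1-o(1)$,
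$$X_0\text{ contains at least }0.85n\text{ singletons},\qquad 0.09n\le\#\{i:x_i\in X_1\}\le0.11n .\tag{9}$$
We assume (9) from now on.

**Codes.** Choose unit vectors $c_\sigma\in\mathbb R^{d_1}$, one for each $\sigma\in\{\pm1\}^X$, whose pairwise inner products are at most $1/2$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this with $d_1=O(n)$.

Let $\Omega=\{\mu/|\mu|:\mu\in\mathbb Z^X,\ 0<|\mu|\le n\}$. For $\omega\in\Omega$, let $\sigma(\omega)$ be its sign pattern, with $\operatorname{sign}0=1$. Linearly independent integer vectors satisfy $|\mu|^2|\mu'|^2-\langle\mu,\mu'\rangle^2\ge1$. It follows that
$$\operatorname{dist}(\omega',\mathbb R_+\omega)\ge n^{-2}\qquad\text{for distinct }\omega,\omega'\in\Omega .\tag{10}$$

**Scales.** Set
$$\theta=n^{-2},\quad t_0=n^{-5},\quad\rho=\frac{\theta t_0}{10n},\quad r=\frac{\rho}{4n^2}=\frac{n^{-10}}{40},\quad\varepsilon=r^{k+2},\quad s_0=\frac{\varepsilon r}{20}.$$
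Fix smooth monotone functions $\beta,\zeta,\chi$ with values in $[0,1]$ such that

- $\beta=1$ below $1/4$ and $\beta=0$ above $1$;
- $\zeta=0$ below $1/2$ and $\zeta=1$ above $1$;
- $\chi=0$ below $0.9$ and $\chi=1$ above $0.95$.

Put $b_\omega(u)=\beta(|u-\rho\omega|^2/r^2)$ and $g(s)=\frac12(2s)^k\zeta(s/s_0)$.

**Outputs.** The parameter is $w=(u,v,f)$. Here $u\in\mathbb R^X$, the vector $v$ lies in the code space, and $f$ is present only in case (c). For $x\in X_0$, set
$$F(w,x)=\theta u_x+\underbrace{\varepsilon\sum_{\omega\in\Omega}b_\omega(u)\,\langle c_{\sigma(\omega)},v\rangle\,\sigma(\omega)_x}_{\text{seed}}+\underbrace{g(|v|)\sum_\sigma\chi\Big(\frac{\langle c_\sigma,v\rangle}{|v|}\Big)\sigma_x}_{\text{readout}} .$$
For $x\in X_1$, set $F(w,x)=\theta u_x+A(w,x)$, where the amplifier $A$ is as follows.

- **(a)** $X_1$ is a single point and $A=0$.
- **(b)** $X_1$ has $m$ equally likely points. The vector $v$ has one block $v_\tau\in\mathbb R^{d_1}$ for each $\tau\in\{\pm1\}^{X_1}$, and $c_\sigma$ is placed in the block $\tau=\sigma|_{X_1}$. We set $A(w,x)=\sum_\tau\tau_x|v_\tau|^2$.
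- **(c)** $X_1$ consists of $n$ points $j$ of mass $0.05/n$ each and one point $\star$ of mass $0.05$. With $f\in\mathbb R^n$, we set $A(w,j)=f_j$ and $A(w,\star)=|f|^2-|v|^2$.

Cases (a) and (c) use $O(n)$ parameters. In case (b), take $m=\lfloor\min\{\log_2(d/(2d_1)),\,c_0n\}\rfloor$ for a small absolute constant $c_0$. This uses at most $d$ parameters, and $m\ge c\log(d/n)$. We add unused parameters to reach $d$.

**Derivative bounds.** By (10), the functions $b_\omega$ have disjoint supports. On $|w|\le3$, the derivatives of the seed up to order $k$ are therefore $O(\varepsilon r^{-k})$.

The summands of the readout also have disjoint supports, because $|c_\sigma+c_{\sigma'}|\le\sqrt3<1.8$. Each summand is a smooth function of $|v|^2$ and $\langle c_\sigma,v\rangle$, and it vanishes for $|v|\le s_0/2$. Rescaling $v$ to unit size shows that its $j$th derivative is $O(|v|^{k-j})$, uniformly in $s_0$ and in the dimension. The remaining terms are linear or quadratic with bounded operator norm.

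Now multiply $F$ by a smooth radial cutoff equal to $1$ on $|w|\le2$ and to $0$ on $|w|\ge3$. Then compose with a fixed smooth map into $[-1,1]$ that is the identity on $[-0.8,0.8]$. The result has all derivatives up to order $k$ bounded by a constant $K\ge1$. It is unchanged on a neighborhood of
$$\mathcal B=\{|u|\le1,\ |v|\le\tfrac12,\ |f|\le0.6\}.$$
On $\mathcal B$ we have $|F|\le0.51$ on $X_0$ and $|F|\le3/4$ on $X_1$.

The network $F(w/K,x)$ lies in $\mathcal N_k(d)$ and is quadratic near $0$. Its flow is that of $F$, enlarged by the factor $K$ and slowed by the factor $K^2$. It therefore suffices to analyze $F$.

### C.2 The Seed

Let $t_*$ be the smaller of $n$ and the first time the flow reaches $\partial\mathcal B$. Write $e_i=y_i-\psi'(F(w,x_i))$, so that $\dot w=\frac1n\sum_ie_i\nabla F(w,x_i)$ and $|e_i|\le2$. Let $\omega=\nu/|\nu|$ and $\sigma=\sigma(\omega)$.

**Lemma C.1.** On $[0,t_*]$ we have $|u|\le3/n$ and $v=s(t)c_\sigma$ with $s\ge0$. Moreover $s(t_0)\ge s_0$. On $[t_0,t_*]$ the seed vanishes and
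$$\dot s\ge\tfrac13g'(s)+\lambda s .\tag{11}$$
Here $|\lambda|\le4$, and in the three cases
$$\text{(a) }\lambda=0,\qquad\text{(b) }\lambda=\frac2n\sum_{x_i\in X_1}e_i\sigma_{x_i},\qquad\text{(c) }\lambda=-\frac2n\sum_{x_i=\star}e_i .$$

*Proof.* The seed contributes $O(\varepsilon/r)=O(r^3)$ to $\dot u$. Hence $|\dot u|\le3\theta$, which gives $|u|\le3/n$.

Since $|\dot w|\le2K$, we have $t_*>t_0$ and $|F|\le2K^2t$. For $t\le t_0$ it follows that
$$|u(t)-\theta t\nu/n|\le K^2\theta t_0^2+O(r^3)\le r/4 .$$
By (10), during this time $u$ stays away from the support of every $b_{\omega'}$ with $\omega'\ne\omega$. The point $\theta t\nu/n$ has speed at most $1$ and passes through $\rho\omega$ by time $t_0/10$. So $b_\omega(u)=1$ on a subinterval of $[0,t_0]$ of length $r/4$.

For a singleton $(x_i,y_i)$ we have $y_i\dot u_{x_i}\ge\theta/(4n)-O(r^3)\ge\theta/(5n)$ on $[0,t_*]$. Thus $|u|\ge2\rho$ on $[t_0,t_*]$, and all the functions $b_{\omega'}$ vanish there.

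Regard $u(t)$, $f(t)$ and the $e_i(t)$ as given. The vector field driving $v$ is then tangent to the half-line $\{sc_\sigma:s>-s_0/2\}$, and on that half-line
$$\dot s=\alpha\,\big(\varepsilon b_\omega(u)+g'(s)\big)+\lambda s,\qquad \alpha=\frac1n\sum_{x_i\in X_0}e_i\sigma_{x_i}.$$
By (9),
$$\alpha\ge\frac1n\sum_{x\in X_0}|\nu(x)|-0.51\ge\frac13 .$$
Uniqueness of solutions gives $v=sc_\sigma$ with $s\ge0$, and (11) follows. Finally, $s(t_0)\ge e^{-4t_0}\varepsilon r/12\ge s_0$. ∎

### C.3 The Three Amplifiers

In each case we show that $s(t_*)=1/2$ and bound $t_*$. We use that $\log(1/s_0)=O(\log n)$.

**Case (a).** For $s\ge s_0$ we have $g'(s)=4s$, so $\dot s\ge s$. Hence $s$ reaches $1/2$ in time $O(\log n)$.

**Case (b).** For $x\in X_1$, the variable $\nu(x)$ is a sum of $n$ independent symmetric variables in $\{0,\pm1\}$, and its variance is $n/(10m)$. If $c_0$ and $c$ are small, the Berry–Esseen theorem gives $\mathbb P(|\nu(x)|\le c\sqrt{n/m})\le1/40$. By Markov's inequality, with probability at least $0.95$, half of the points of $X_1$ exceed this level. On that event,
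$$a:=\frac1n\sum_{x\in X_1}|\nu(x)|\ge\frac c2\sqrt{\frac mn}.$$

Under hinge loss, $\lambda=2a$. Under a curved loss, $\lambda\ge2a-0.22(s^2+3n^{-3})$. For $k\in\{3,4\}$ and $s_0\le s\le1/2$ we have $g'(s)/3\ge8s^3$, which absorbs the negative cubic term in (11). In both situations $\dot s\ge as$. So $s$ reaches $1/2$ in time $O(\sqrt{n/m}\,\log n)=O(H_+)$.

**Case (c).** Let $n_x$ be the number of occurrences of the input $x$, and let $a=(\nu(j)/n)_{j}\in\mathbb R^n$. With probability at least $0.95-o(1)$,
$$\frac1{5\sqrt n}\le|a|\le\frac1{\sqrt n},\qquad\max_jn_j\le\log n,\qquad n_\star\ge0.04n,\qquad|\nu(\star)|\le\sqrt n\log n .$$
The upper bound on $|a|$ is Markov's inequality, since $\mathbb E|a|^2=0.05/n$. The lower bound holds because, with probability $1-o(1)$, the points $j$ carry at least $0.04n$ singletons. The other three are Chernoff bounds.

On this event,
$$\dot f=a-\epsilon(t)-\lambda f,\qquad\epsilon_j=\frac{n_j}{n}\psi'(f_j+\theta u_j),\qquad|\epsilon|\le\frac{\log n}{n}\le\frac{|a|}2 .$$

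We first bound $|f|$. Put $\Delta=|f|^2-s^2$. Since $\dot s\ge\lambda s$ on all of $[0,t_*]$,
$$\dot\Delta\le4|a||f|-2\lambda(|f|^2+s^2).$$
Suppose $\Delta\ge25n^{-1/3}$. Because the loss is curved,
$$\lambda=\frac{2n_\star}{n}\psi'(\Delta+\theta u_\star)-\frac{2\nu(\star)}n\ge\frac{\Delta}{50}.$$
Then $2\lambda|f|\ge\Delta^{3/2}/25\ge5/\sqrt n$, and so $\dot\Delta<0$. As $\Delta(0)=0$, we have $\Delta\le25n^{-1/3}$ throughout. Hence
$$|f|\le s+5n^{-1/6}<0.6 .\tag{12}$$

Next let $\bar f=\langle f,a\rangle/|a|$. It satisfies $\frac d{dt}\bar f\ge|a|/2-\lambda\bar f$. Therefore $\bar f>0$ for $t>0$, and $\bar f(t_0)\ge n^{-6}$.

The terms in $\lambda$ cancel in the derivative of $\log(s\bar f)$. This is a form of the balancedness law of Du et al. (2018). By (11) and (12), on $[t_0,t_*]$,
$$\frac d{dt}\log(s\bar f)\ge\frac{1}{10\sqrt n\,(s+5n^{-1/6})}+s^{k-2}\,\mathbf 1\{s\ge s_0\}.\tag{13}$$

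If $s\le\tau_k/\sqrt n$, the first term is at least $1/(60\tau_k)$. Otherwise $s\ge n^{-1/(2k-2)}$, and the second term is at least $1/\tau_k$. Since $s\bar f\le1$ and $(s\bar f)(t_0)\ge n^{-O(1)}$, we get $t_*=O(\tau_k\log n)<n$. By (12) and Lemma C.1, the flow can reach $\partial\mathcal B$ only at $s=1/2$.

### C.4 Proof of Theorem 5.1

In each case, the events used above hold together with probability at least $0.9$. At time $t_*$ we have $F(w,x)=\sigma_x/2+O(n^{-3})$ for every $x\in X_0$. This gives the claims about training margins and test outputs.

By (9),
$$\frac1n\sum_iy_iF(w,x_i)\ge\frac{0.85}{2}-0.11\cdot\frac34-o(1).$$
Since $\psi$ is even and $0\le\psi(u)\le u^2/2$,
$$\mathbb E\,\psi(F)-\frac1n\sum_i\psi(F(w,x_i))\ge-0.01\cdot\frac18-0.11\cdot\frac9{32}-o(1).$$
The gap $L-L_S$ is the sum of the two left sides, so it exceeds $0.3$.

It remains to prove the instability claim in case (c). While $s\le n^{-1/6}$, the first term of (13) is at least $n^{-1/3}/60$. So $s$ reaches $n^{-1/6}$ in time $O(n^{1/3}\log n)$.

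With probability at least $0.44$, the example $z_1$ is a singleton in $X_0$ with label $-1$, and its replacement has a different input. The samples $S$ and $S^1$ then have different sign patterns $\sigma\ne\sigma'$. Both samples satisfy all the events above with probability at least $0.8$, so everything holds together with probability at least $1/5$. At the first time that $\max(s,s')=n^{-1/6}$,
$$|sc_\sigma-s'c_{\sigma'}|\ge\tfrac{\sqrt3}2\,n^{-1/6}. \qquad ∎$$

## Appendix D: Lifetime Bounds: Proofs

**Intuition.** Every network in the class satisfies $L(w)-L_S(w)\le2|w|$. A lower bound on the lifetime therefore follows either from Theorem 4.1 or from a bound on the distance travelled.

*Proof of Theorem 3.2.* The upper bounds are Theorem 5.1.

For every $k\ge2$ we have $\|\nabla^2L_S\|\le3$, so Grönwall's inequality gives $|w_S(t)|\le e^{3t}|\nabla L_S(0)|$. Since $\mathbb E|\nabla L_S(0)|^2\le1/n$, it follows that $\sup_{t\le(\log n)/10}|w_S(t)|$ tends to zero in probability, uniformly over the class. Thus $T_k\ge(\log n)/10$.

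This proves the lower bound in part 1. It also proves those in parts 2 and 3 whenever they are smaller than $1$. Otherwise they follow from the bound on $|E_S|$ in Corollary 4.2. ∎

*Proof of Proposition 5.2.* Let $M_j=\frac1n\sum_iy_iD_w^jF(0,x_i)$. For $j=1$ and for $3\le j<k$, the expected squared Frobenius norm of $M_j$ is at most $1/n$. For $M_2$ we use (4). With probability at least $0.9$, all these tensors therefore have norm at most $\mu=C_k\sqrt{\log d/n}$.

On that event, $\psi\ge0$ and Taylor's formula give $-L_S(w)\le2\mu|w|+|w|^k$ for $|w|\le1$. Along the flow,
$$|w_S(t)|^2\le t\int_0^t|\dot w_S|^2=-t\,L_S(w_S(t)).$$

Put $\varrho=\mu^{1/(k-1)}$. If $\varrho\ge1/8$, the claimed bound is at most a constant, and it follows from $T_k\ge(\log n)/10$. Otherwise the gap stays below $1/4$ until $|w_S|$ reaches $\varrho$. At that time $\varrho^2\le3t\mu\varrho$, so $t\ge\frac13\mu^{-(k-2)/(k-1)}$, which is the stated bound. ∎
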